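# High-Dimensional Non-Smooth M-Estimation: Finite-Sample Laws and Multiclass Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution of convex empirical risk minimizers under high-dimensional Gaussian designs. Mean-field theory predicts that the fitted values behave like proximal maps of independent Gaussian variables. The convex Gaussian min–max theorem supports this prediction, but it compares only optimal values and treats a single output. We prove the prediction as a bound on likelihood ratios. With one output, a general convex loss and no regularization, the fit is exactly the proximal image of a vector whose density is at most $C\sqrt p$ times the Gaussian density, where $p$ is the dimension. With $k$ outputs, a Lipschitz loss and a ridge penalty that may be polynomially small, the corresponding factor is $\exp(O(k^2\log n))$. No smoothness is required. The consequences include a residual law for quantile regression on windows with polylogarithmically many observations, a min–max formula for a growing number of outputs, and the sharp capacity of $K$-class linear classifiers for all $K=o(\sqrt p/\log p)$.

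## 1. Introduction

Linear predictors are often fitted with a number of features comparable to the number of observations. Classical asymptotics then fail, and a mean-field theory takes their place (El Karoui, 2013; Donoho and Montanari, 2016). For Gaussian features, it predicts that each fitted value is a proximal map applied to its own independent Gaussian variable. This prediction explains the residuals of robust regression, the coverage of quantile regression, and the point at which data stop being linearly separable.

The main rigorous tool for non-smooth losses is the convex Gaussian min–max theorem (CGMT; Gordon, 1988; Thrampoulidis et al., 2018). It has two limitations. It compares optimal values, so it can exclude a property of the minimizer only when that property visibly raises the objective. It also concerns a vector parameter, whereas a multiclass classifier is a matrix.

These limitations lead to three questions. *First, can the law of the minimizer be compared with the mean-field model on every event, at finite sample size? Second, does such a comparison hold when the number of outputs grows? Third, how many random labels can a linear classifier with many classes store?*

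We answer all three. Our contributions are as follows.

**A comparison of laws.** We combine the primal and dual solutions into one random matrix and bound its density against the Gaussian density (Theorems 3.3 and 3.4). The expected Hessian determinant of a smoothed loss is bounded by the Jacobian of its proximal map. The Hessian therefore disappears in a change of variables, and no estimate of its spectrum is needed.

**A min–max theorem for many outputs.** We identify the optimal value and the prediction law with an explicit finite-sample error (Theorem 3.5). The number of outputs may grow polynomially with the sample size.

**Applications.** We obtain a local law for the residuals of unregularized quantile regression (Corollary 4.1) and extend Cover's capacity theorem to a growing number of classes (Theorem 4.2).

### 1.1 Related Work

**One output.** El Karoui (2013) and Donoho and Montanari (2016) derived the proximal description for smooth losses. Bellec and Shen (2022) proved approximate normality of individual corrected residuals when the loss has a Lipschitz derivative. Our correction has the same form as in these works. Finite-sample arguments based on the CGMT control Lipschitz test functions (Miolane and Montanari, 2021; Celentano et al., 2023). Bai et al. (2021) and Gibbs et al. (2025) studied the coverage of quantile regression in the proportional limit. To our knowledge, no earlier result compares the two laws on arbitrary events. The calculation behind Theorem 3.3 is related to the local Steiner and Crofton formulas of integral geometry (Schneider and Weil, 2008).

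**Several outputs.** For a fixed number of outputs, limiting formulas were proved through message passing (Loureiro et al., 2021; Cornacchia et al., 2023) and through an asymptotic extension of the CGMT (Bosch and Panahi, 2025). The closest work is that of Asgari et al. (2025). Building on Maillard et al. (2020), they apply the Kac–Rice formula to smooth losses with a fixed number of outputs, with accuracy $e^{o(n)}$. We also use a Kac–Rice calculation, and replace its random matrix asymptotics by a finite-sample determinant inequality. The group averaging in that inequality comes from superbosonization (Littelmann et al., 2008).

**Capacity.** Cover (1965) showed that binary linear classifiers store $2p$ random labels. Multiclass capacities were predicted by non-rigorous methods (Gerl and Krey, 1994).

### 1.2 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The standard Gaussian measure is $\gamma$ and its density is $\varphi$. The density with variance $\sigma^2$ per entry is $\varphi_\sigma$. The $j$-th elementary symmetric polynomial of the eigenvalues of $D$ is $\mathsf e_j(D)$. Rows of $\Xi,U,\Delta$ are denoted by $\xi_i,u_i,\delta_i$. Constants $C,c>0$ may change between lines and depend only on an accuracy exponent $\beta\ge1$.

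## 2. Methodology

### 2.1 The Model

Each feature vector is $x_i=(z_i,g_i)$, where $z_i\in\mathbb R^s$. The vectors $g_i\sim N(0,I_p)$ are independent of one another and of all pairs $(z_j,y_j)$. After a rotation, this covers isotropic Gaussian multi-index models, with an intercept and heteroscedastic noise, and Gaussian mixtures with identity covariance.

We condition on the pairs $(z_i,y_i)$ and absorb $y_i$ into a convex loss $\ell_i:\mathbb R^k\to\mathbb R$. The design matrix is $X=[Z,G]$. The estimator $(\hat\theta,\hat B)$ minimizes

$$
F(\theta,B)=\frac1n\sum_{i=1}^n\ell_i(\theta^Tz_i+B^Tg_i)+\frac\lambda2\big(|\theta|^2+|B|^2\big)
\tag{1}
$$

over $\theta\in\mathbb R^{s\times k}$ and $B\in\mathbb R^{p\times k}$. Let $F^*$ be the minimum, and put

$$
\hat T=(\hat B^T\hat B)^{1/2},\qquad m=p-k,\qquad \mu=n\lambda .
$$

On a fresh observation, the prediction is distributed as $\hat\theta^Tz+\hat T\xi$ with $\xi\sim N(0,I_k)$.

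### 2.2 Gaussian Transformation for One Output

Let $k=1$ and $\lambda=0$, and set $L(v)=\inf_\theta\sum_i\ell_i(\theta^Tz_i+v_i)$. Then $\hat v=G\hat B$ minimizes $L$ on the column space of $G$. A primal–dual pair satisfies

$$
\hat v\in\operatorname{col}(G),\qquad \hat u\in\partial L(\hat v),\qquad G^T\hat u=0 .
\tag{2}
$$

Define an acute angle $\alpha$ by $\sin^2\alpha=(p-1)/(n-2)$. Let $\chi$ be an independent chi variable with $n$ degrees of freedom, and set

$$
\Xi=\chi\left(\cos\alpha\,\frac{\hat v}{|\hat v|}+\sin\alpha\,\frac{\hat u}{|\hat u|}\right),
\qquad
t=\frac{|\hat v|}{\chi\cos\alpha},
\qquad
q=\frac{|\hat v|\tan\alpha}{|\hat u|}.
\tag{3}
$$

Then $\hat v+q\hat u=t\Xi$, which means that $\hat v=\operatorname{prox}_{qL}(t\Xi)$. The mean-field prediction is that $\Xi$ is standard Gaussian.

### 2.3 Gaussian Transformation for Several Outputs

For $Q\succ0$, define

$$
M_i^Q(w)=\min_a\Big\{\ell_i(a)+\tfrac12(w-a)^TQ^{-1}(w-a)\Big\},
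$$

and let $\operatorname{prox}_i^Q(w)$ be the minimizer. For $\Xi\in\mathbb R^{n\times k}$ and $T\in\mathbb R^{k\times k}$, the auxiliary objectives are

$$
\Phi_\Xi(\theta,T)=\min_{\|\Delta\|\le\sqrt m}\frac1n\sum_i\ell_i\big(\theta^Tz_i+T^T(\xi_i-\delta_i)\big)+\frac\lambda2(|\theta|^2+|T|^2),
$$

$$
\psi_\Xi(\theta,T,Q)=\frac1n\sum_iM_i^Q(\theta^Tz_i+T^T\xi_i)-\frac m{2n}\operatorname{tr}(TQ^{-1}T^T)+\frac\lambda2(|\theta|^2+|T|^2).
$$

Taking $a=w-T^T\delta_i$ in $M_i^Q(w)$ gives

$$
\psi_\Xi(\theta,T,Q)\le\Phi_\Xi(\theta,T).
\tag{4}
$$

The analogue of (3) uses a small parameter $\sigma>0$ and is built in three steps.

1. Replace $\ell_i$ by its convolution $\tilde\ell_i$ with $N(0,h^2I_k)$, where $h=\sigma^2$. Call the resulting objective $\tilde F$.
2. Draw $H$ with independent $N(0,\sigma^2)$ entries. Let $W=(\theta,B)$ minimize $\tilde F(W)-\langle H,W\rangle/n$. Put $a_i=W^Tx_i$ and $u_i=\nabla\tilde\ell_i(a_i)$. Write $B=VT$ with $T=(B^TB)^{1/2}$, which is almost surely invertible.
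3. Round $S=U^TU+\sigma^2I$ to a matrix $\hat S$ on a fixed grid, so that $S\preceq\hat S\preceq S+\sigma^2I/(mk)$. Let $Q\succ0$ solve $Q\hat SQ=mT^2$, and set

$$
\Xi=GV+UQT^{-1}.
\tag{5}
$$

For the rounding, use entrywise spacing $\sigma^2/(2mk^2)$ and then add $\sigma^2I/(2mk)$. The equation for $Q$ has the unique positive definite solution $\sqrt m\,\hat S^{-1/2}(\hat S^{1/2}T^2\hat S^{1/2})^{1/2}\hat S^{-1/2}$.

**Remark 2.1.** The smoothing and the perturbation serve only to define $\Xi$. The conclusions below concern the original estimator (1).

## 3. Statistical Guarantees

We use one assumption for each construction.

**Assumption 3.1.** We have $2\le p\le n-2$, and $L$ is finite and convex on $\mathbb R^n$. Almost surely, (2) has exactly one solution, and both $\hat v$ and $\hat u$ are nonzero.

**Assumption 3.2.** Each $\ell_i$ is convex and 1-Lipschitz, $\lambda>0$, and $p>k$. We fix any

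$$
N\ge\max\{10,n,p,s,\lambda,\lambda^{-1},\max_i|z_i|\}
$$

and write $\mathfrak d=k(k+s)\log N$.

Assumption 3.1 is purely qualitative, and $L$ need not be a sum. In Assumption 3.2 the ridge parameter enters only through a logarithm. Neither assumption requires $p/n$ to converge or the loss to be differentiable. We first treat one output.

**Theorem 3.3.** *Under Assumption 3.1, the vector in (3) satisfies*

$$
\mathbb P(\Xi\in E)\le w_{n,p}^{-1}\,\gamma(E)\le C\sqrt p\;\gamma(E)
$$

*for every Borel set $E\subseteq\mathbb R^n$, where $C$ is absolute and*

$$
w_{n,p}=\frac{\Gamma(n/2)}{2\,\Gamma(\frac{p+1}2)\,\Gamma(\frac{n-p+1}2)}\,\sin^{p-1}\alpha\,\cos^{n-p-1}\alpha .
$$

*Moreover, $\hat v$ minimizes $L$ over the circular cone with axis $\Xi$ and half-angle $\alpha$.*

With a Gaussian axis, minimization over this cone is Gordon's auxiliary problem with its angle fixed. If its minimizer $v_{\rm aux}$ is almost surely unique, then

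$$
\mathbb P(\hat v\in E)\le C\sqrt p\;\mathbb P(v_{\rm aux}\in E)\qquad\text{for every Borel set }E .
$$

We next allow several outputs. Let $\mathfrak B=\{(\theta',T'):|\theta'|,|T'|\le N^4\}$.

**Theorem 3.4.** *Under Assumption 3.2, fix $\beta\ge1$ and take $\sigma=N^{-C_0}$ with $C_0=C_0(\beta)$ sufficiently large. There is an event $\mathcal G$ of probability at least $1-2e^{-N}$ such that the matrix in (5) satisfies*

$$
\mathbb P(\Xi\in E,\ \mathcal G)\le e^{C\mathfrak d}\,\gamma(E)
\tag{6}
$$

*for every Borel set $E$. On $\mathcal G$ we have $|\Xi|\le2N^2$, and the following hold up to additive errors of at most $N^{-\beta}$.*

*(a) We have $(\theta,T)=(\hat\theta,\hat T)$, the matrix $Q$ attains $\sup\psi_\Xi(\theta,T,\cdot)$, and for every $i$,*

$$
\hat\theta^Tz_i+\hat B^Tg_i=\operatorname{prox}_i^Q(\theta^Tz_i+T\xi_i).
$$

*(b) We have $\Phi_\Xi(\hat\theta,\hat T)\le F^*$.*

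*(c) For every $(\theta',T')\in\mathfrak B$, there are an orthogonal $O$ and a matrix $0\prec Q'\preceq N^CI$ with*

$$
F^*+\frac\lambda2\big(|\theta'-\hat\theta|^2+|OT'-\hat T|^2\big)\le\psi_\Xi(\theta',OT',Q').
$$

Parts (b) and (c) are the two directions of a min–max comparison. The rotation in (c) disappears after averaging over a Gaussian $\Xi$. Define the deterministic function

$$
\Psi(\theta,T)=\sup_{Q\succ0}\ \mathbb E_{\Xi\sim\gamma}\,\psi_\Xi(\theta,T,Q).
$$

**Theorem 3.5.** *Under Assumption 3.2, $\Psi$ attains its minimum $\Psi^*$. Fix a minimizer $(\theta^*,T^*)$ and set*

$$
\varepsilon=C\max\{\|\hat T\|,\|T^*\|\}\sqrt{\frac{k(k+s)\log N}{n}}+N^{-\beta}.
$$

*With probability at least $1-N^{-\beta}-2e^{-N}$,*

$$
|F^*-\Psi^*|\le\varepsilon,\qquad
|\hat\theta-\theta^*|^2+\min_{O^TO=I}|\hat T-OT^*|^2\le\frac{4\varepsilon}\lambda .
$$

Suppose that $\ell_i\ge0$ and $\ell_i(0)\le1$, as for a rescaled multiclass hinge loss. Then both operator norms are at most $\sqrt{2/\lambda}$. For fixed $\lambda$, $s=O(k)$ and $N=n^{O(1)}$, both errors vanish whenever $k=o(\sqrt{n/\log n})$.

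## 4. Applications

### 4.1 Residuals of Quantile Regression

Let the pairs $(z_i,y_i)$ be i.i.d., and let $\ell_i(a)=\rho(y_i-a)$ with $\rho$ convex. Let $\hat r_i$ be the residuals of an unregularized minimizer. With $\hat\theta$ and the parameters $t,q$ of (3) held fixed, let $\pi$ be the law of

$$
\operatorname{prox}_{q\rho}(y-\hat\theta^Tz-t\xi),
$$

where $(z,y)$ is a fresh observation and $\xi\sim N(0,1)$ is independent.

**Corollary 4.1.** *Under Assumption 3.1, with probability at least $1-n^{-\beta}$, every interval $J$ satisfies*

$$
\big|\#\{i:\hat r_i\in J\}-n\pi(J)\big|\le C\Big(\sqrt{n\pi(J)(s+1)\log n}+(s+1)\log n\Big).
$$

*The assumption holds for the check loss at every level $\tau\in(0,1)$ if $z=(1,z')$, the pair $(z',y)$ has a density, $p\ge2$ and $p+s<n$.*

For fixed $s$, the Kolmogorov distance is $O(\sqrt{\log n/n})$, uniformly in the dimension, the quantile level and the noise law. The count has vanishing relative error on every interval with $n\pi(J)\gg\log n$.

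### 4.2 Capacity of Multiclass Linear Classifiers

Let the labels $y_i$ be i.i.d. uniform on $\{1,\dots,K\}$ and independent of the $g_i$. The sample is *separable* if some $b_1,\dots,b_K\in\mathbb R^p$ satisfy $\langle b_{y_i}-b_j,g_i\rangle>0$ for all $i$ and all $j\ne y_i$. For $\zeta\sim N(0,I_K)$, define

$$
d_K=\mathbb E\min_{t\in\mathbb R}\Big[(t-\zeta_1)^2+\sum_{j=2}^K(\zeta_j-t)_+^2\Big],
\qquad
n^*=\frac{(K-1)\,p}{d_K}.
$$

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds whenever $K,p\ge2$ and $\eta=CK\log p/\sqrt p\le1/2$. If $n\le(1-\eta)n^*$, the sample is separable with probability at least $1-p^{-10}$. If $n\ge(1+\eta)n^*$, it is separable with probability at most $p^{-10}$.*

Since $d_2=1/2$, we recover Cover's threshold $2p$. Since $d_3=5/6$, the threshold for three classes is $12p/5$. The transition is sharp throughout $K=o(\sqrt p/\log p)$.

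## 5. Conclusion

We have shown that the mean-field model dominates the law of a convex empirical risk minimizer at finite sample size. Sufficiently unlikely events therefore transfer from independent Gaussian variables to the estimator, whatever their effect on the objective. The proofs use the Gaussian law of $g_i$ and the rotational invariance of the penalty. For several outputs they also use a loss that is a sum over observations. Extensions to non-Gaussian designs, to sparse penalties, and to $k$ comparable to $p$ are left open.

## Appendix A. Proof of the Main Results

### A.1 Some Technical Lemmas

Throughout, $G_j$ denotes a $j\times j$ standard Gaussian matrix. Its absolute determinant is distributed as a product of independent chi variables with $1,\dots,j$ degrees of freedom.

**Lemma A.1.** *Let $U\in\mathbb R^{n\times k}$ and $S=U^TU+\sigma^2I$. For $G'\in\mathbb R^{n\times m}$,*

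$$
\varphi(G')\,\varphi_\sigma(G'^TU)=(2\pi)^{-mk/2}(\det S)^{-m/2}f_U(G'),
$$

*where $f_U$ is the density of a matrix with independent $N(0,I-US^{-1}U^T)$ columns.*

*Proof.* The exponent for each column has precision matrix $I+UU^T/\sigma^2$. Its determinant is $\sigma^{-2k}\det S$ and its inverse is $I-US^{-1}U^T$. ∎

**Lemma A.2.** *In the polar coordinates $B=VT$, Lebesgue measure on $\mathbb R^{p\times k}$ is $\kappa(\det T)^m\,dV\,dT$. Here $dV$ is the uniform probability on orthonormal frames, $dT$ is the image of Lebesgue measure on $\mathbb R^{k\times k}$ under $M\mapsto(M^TM)^{1/2}$, and*

$$
\kappa\le C^k(2\pi e/m)^{mk/2}.
$$

*Proof.* The form of the measure is the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008). Integrating $\varphi$ gives $\kappa=(2\pi)^{mk/2}/\mathbb E|\det G_k|^m$. By Stirling's formula,

$$
\mathbb E|\det G_k|^m\ge(\mathbb E|G_1|^m)^k\ge c^k(m/e)^{mk/2}.\qquad∎
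$$

**Lemma A.3.** *Let $D_1,\dots,D_n\succeq0$ and $Q\succ0$ be $k\times k$ matrices, let $\mu\ge0$, and let $g_i\sim N(0,I_m)$ be independent. Then*

$$
\mathbb E\det\Big(\sum_ig_ig_i^T\otimes D_i+\mu I\Big)\le\mathsf M\,\frac{e^{\mu\operatorname{tr}Q}}{(\det Q)^m}\prod_i\det(I+QD_i),
$$

*where*

$$
\mathsf M=\mathbb E(\det G_m)^{2k}=\prod_{l=0}^{k-1}\frac{(m+2l)!}{(2l)!}\le(m!)^k(m+2k)^{k^2}.
$$

*Proof.* It suffices to treat $\mu=0$. For the general case, append $j$ matrices equal to $\mu I/j$, let $j\to\infty$, and use the law of large numbers and Fatou's lemma. Replacing $D_i$ by $Q^{1/2}D_iQ^{1/2}$ then reduces the claim to $Q=I$.

Consider the complex exterior algebra generated by the entries of an $m\times2k$ array $\zeta$. The matrix $\Omega=\zeta^T\zeta$ is antisymmetric and its entries commute. For $x\in\mathbb R^{2k}$, write $\chi_i(x)=g_i^T\zeta x$. Diagonalize $D_i=\sum_ad_{ia}o_{ia}o_{ia}^T$. With a fixed orientation of the algebra, the determinant in the lemma is the top-degree coefficient of

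$$
\exp\Big(\sum_{i,a}d_{ia}\,\chi_i(o_{ia},0)\,\chi_i(0,o_{ia})\Big)
=\prod_{i,a}\big(1+d_{ia}\,\chi_i(o_{ia},0)\,\chi_i(0,o_{ia})\big).
$$

Wick's formula, with the signs produced by anticommutation, gives

$$
\mathbb E\,\chi_i(x_1)\cdots\chi_i(x_{2l})=\operatorname{Pf}\big[(x_a^T\Omega x_b)_{a,b}\big].
$$

The factors belonging to observation $i$ therefore have expected product $P_i(\Omega)$, where

$$
P_i(Y)=\sum_{J\subseteq\{1,\dots,k\}}\Big(\prod_{a\in J}d_{ia}\Big)\operatorname{Pf}(R_{iJ}^TYR_{iJ})
$$

and each $R_{iJ}$ has orthonormal columns. If $Y$ is a complex antisymmetric matrix with $\|Y\|\le1$, each of these Pfaffians has modulus at most one. Hence

$$
|P_i(Y)|\le\det(I+D_i).
\tag{7}
$$

For a polynomial $P$, let $\mathcal L(P)$ be the top-degree coefficient of $P(\Omega)$. By independence, the expectation in the lemma is $\mathcal L(P)$ for $P=\prod_iP_i$.

The substitution $\zeta\mapsto\zeta R$ sends $\Omega$ to $R^T\Omega R$ and multiplies the top-degree coefficient by $(\det R)^m$. Thus $\mathcal L(P)=\mathcal L(\bar P)$ for the Haar average

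$$
\bar P(Y)=\int_{\mathrm U(2k)}(\det R)^{-m}P(R^TYR)\,dR .
$$

We have $\bar P(R^TYR)=(\det R)^m\bar P(Y)$ for unitary $R$. Both sides are polynomials in the entries of $R$, so the identity holds for all complex $R$. Every antisymmetric matrix has the form $R^TJ_0R$, where $J_0$ is the standard symplectic matrix with $\operatorname{Pf}J_0=1$. It follows that $\bar P=\bar P(J_0)\operatorname{Pf}^m$. By (7),

$$
|\mathcal L(P)|\le|\mathcal L(\operatorname{Pf}^m)|\prod_i\det(I+D_i).
$$

To identify the constant, take $n=m$ and $D_i=I$. The functional $\mathcal L$ sees only the part of $P$ of degree $mk$, which is then $\pm\operatorname{Pf}^m$. Therefore $|\mathcal L(\operatorname{Pf}^m)|=\mathbb E\det(G_m^TG_m\otimes I_k)=\mathsf M$. The product formula for $\mathsf M$ follows from the moments of chi-square variables. ∎

### A.2 Proof of Theorem 3.3

The vectors $\hat v$ and $\hat u$ are orthogonal, and they make angles $\alpha$ and $\pi/2-\alpha$ with $\Xi$. Every $v$ in the cone therefore satisfies $\langle\hat u,v-\hat v\rangle\ge0$. This proves the last assertion.

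For the density bound, suppose first that $L$ is smooth and strongly convex. At a point $v$, write

$$
u=\nabla L(v),\qquad D=\nabla^2L(v),\qquad v^\circ=v/|v|,\qquad u^\circ=u/|u|.
$$

Let $\Theta(v)=\langle v,u\rangle$ and $\Sigma=\{\Theta=0,\ v\ne0,\ u\ne0\}$. On $\Sigma$ we have $\langle v,\nabla\Theta\rangle=v^TDv>0$, so $\Sigma$ is a smooth hypersurface. Let $\delta_\Theta$ be its surface measure divided by $|\nabla\Theta|$. Let $\tilde D$ be the compression of $D-Dvv^TD/(v^TDv)$ to $\{v,u\}^\perp$, and define

$$
\varrho_j(dv)=(v^{\circ T}Dv^\circ)\,|v|^{-(n-2-j)}\,|u|^{-j}\,\mathsf e_j(\tilde D)\,\delta_\Theta(dv).
$$

**Step 1: the law of the fit.** Let $b_\sigma$ minimize $L(Gb)-\langle H,b\rangle$, where $H\sim N(0,\sigma^2I_p)$. Given $G$, its density is $\varphi_\sigma(G^Tu)\det(G^TDG)$, evaluated at $v=Gb$.

Put $t=|b|$, split $G$ along $b$ and its orthogonal complement, and apply Lemma A.1 with $m=p-1$. The pair $(Gb_\sigma,|b_\sigma|)$ has density

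$$
|\mathbb S^{p-1}|\,t^{p-1-n}\,\varphi(v/t)\,\varphi_\sigma\big(\Theta(v)/t\big)\,
\frac{\mathbb E\det\big([v/t,G']^TD\,[v/t,G']\big)}{\big(2\pi(|u|^2+\sigma^2)\big)^{m/2}},
$$

where $G'$ has independent $N(0,I-uu^T/(|u|^2+\sigma^2))$ columns.

Integrate against a continuous function with compact support in $\{v\neq0,u\ne0,t>0\}$, and let $\sigma\to0$. Then $b_\sigma\to\hat B$ in probability, and $\varphi_\sigma(\Theta/t)\,dv$ converges to $t\,\delta_\Theta(dv)$. The other factors converge uniformly on the support.

In the limit, the columns of $G'$ are standard Gaussian in $u^\perp$. By a Schur complement and the Cauchy–Binet formula, the expected determinant on $\Sigma$ is $t^{-2}(v^TDv)\,m!\,\mathsf e_m(\tilde D)$. Also,

$$
\int_0^\infty t^{p-n-2}e^{-|v|^2/(2t^2)}dt=|v|^{p-n-1}\,2^{(n-p-1)/2}\,\Gamma\big(\tfrac{n-p+1}2\big).
$$

Collecting constants with the duplication formula, the law of $\hat v$ restricted to $\Sigma$ is

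$$
\frac{2\,\Gamma(\frac{p+1}2)\,\Gamma(\frac{n-p+1}2)}{\Gamma(n/2)\,|\mathbb S^{n-1}|}\ \varrho_{p-1}.
\tag{8}
$$

**Step 2: the change of variables.** Define $\omega:\Sigma\to\mathbb S^{n-1}$ by $\omega(v)=\cos\alpha\,v^\circ+\sin\alpha\,u^\circ$. This map is injective, because $v$ is the unique minimizer of $L$ on the cone with axis $\omega(v)$.

Let $\Pi$ be the projection onto $\{v,u\}^\perp$. The tangent space of the sphere at $\omega(v)$ is spanned by this subspace and by $e=-\sin\alpha\,v^\circ+\cos\alpha\,u^\circ$. Differentiation gives

$$
\begin{aligned}
\Pi\,d\omega&=\Pi\Big(\frac{\cos\alpha}{|v|}I+\frac{\sin\alpha}{|u|}D\Big)dv,\\
\langle e,d\omega\rangle&=\frac{\cos^2\alpha}{|v|}\langle u^\circ,dv\rangle-\frac{\sin^2\alpha}{|u|}\langle v^\circ,D\,dv\rangle,\\
d\Theta&=|u|\,\langle u^\circ,dv\rangle+|v|\,\langle v^\circ,D\,dv\rangle .
\end{aligned}
$$

The last two forms are obtained from $\langle u^\circ,dv\rangle$ and $\langle v^\circ,D\,dv\rangle$ by a matrix of determinant one. Restricting to $u^\perp$ and taking a Schur complement, the Jacobian of $\omega$ relative to $\delta_\Theta$ is

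$$
(v^{\circ T}Dv^\circ)\,\det\Big(\frac{\cos\alpha}{|v|}I+\frac{\sin\alpha}{|u|}\tilde D\Big).
$$

By the area formula, every Borel set $E\subseteq\mathbb S^{n-1}$ has uniform probability

$$
\operatorname{Unif}(E)\ge\frac1{|\mathbb S^{n-1}|}\sum_{j=0}^{n-2}\sin^j\alpha\,\cos^{n-2-j}\alpha\ \varrho_j(\omega^{-1}E).
$$

All terms are nonnegative. Keeping only $j=p-1$ and using (8), we get

$$
\mathbb P\big(\hat v\in\Sigma,\ \omega(\hat v)\in E\big)\le\operatorname{Unif}(E)/w_{n,p}.
\tag{9}
$$

**Step 3: general losses.** Let $L_j$ be a mollification of $L$ at scale $1/j$, plus $|v|^2/j$. Then $L_j\to L$ locally uniformly. Since the minimizer of $L$ on $\operatorname{col}(G)$ is unique, the minimizers $v_j$ converge to $\hat v$. The gradients $\nabla L_j(v_j)$ are bounded, and every limit point satisfies (2), so they converge to $\hat u$.

Both limits are nonzero. Fatou's lemma therefore extends (9) to $L$ for open $E$, and outer regularity extends it to Borel $E$. Multiplying by the independent radius $\chi$ gives the Gaussian bound.

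Finally, $\Gamma(x+1)\asymp\sqrt{x+1}\,(x/e)^x$ for $x\ge0$. This gives $w_{n,p}\asymp\sqrt{n/(p(n-p))}\ge p^{-1/2}$. ∎

### A.3 Proof of Theorem 3.4

Let $\mathcal G=\{|G|\le N^2,\ |H|\le\sigma N^2\}$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le2e^{-N}$. The smoothed losses satisfy

$$
|\tilde\ell_i-\ell_i|\le h\sqrt k,\qquad |u_i|\le1,\qquad 0\preceq D_i:=\nabla^2\tilde\ell_i(a_i)\preceq I/h .
$$

The optimality condition is

$$
X^TU+\mu W=H.
\tag{10}
$$

On $\mathcal G$ it implies $|W|\le N^4$. The same bound holds for $\hat W=(\hat\theta,\hat B)$.

Write $G_\parallel=GV$, $\Lambda=QT^{-1}$ and $\Delta=U\Lambda$, so that $\Xi=G_\parallel+\Delta$. The definition of $Q$ gives

$$
\Lambda^T\hat S\Lambda=mI,\qquad \|\Delta\|\le\sqrt m,\qquad \|\Lambda\|\le\frac{\sqrt m}\sigma,\qquad \|Q\|\le\frac{\sqrt m\,\|T\|}\sigma .
\tag{11}
$$

In particular, $|\Xi|\le2N^2$ on $\mathcal G$.

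**Step 1: integrating out the orthogonal directions.** Given $G$, the left side of (10) is a smooth bijection of $W$. The pair $(G,W)$ therefore has density

$$
\varphi(G)\,\varphi_\sigma(X^TU+\mu W)\,\det\mathcal H,
\qquad
\mathcal H=\sum_ix_ix_i^T\otimes D_i+\mu I .
$$

Fix $\theta,V,T$, and rotate $G$ into $[G_\parallel,G']$ with $G'\in\mathbb R^{n\times m}$. The quantities $U,D_i,\hat S,Q,\Xi$ do not depend on $G'$. With $H_\parallel=G_\parallel^TU+\mu T$, we have

$$
\varphi_\sigma(X^TU+\mu W)\le\sigma^{-k(k+s)}\,e^{-|H_\parallel|^2/(2\sigma^2)}\,\varphi_\sigma(G'^TU).
$$

By Lemma A.1, the integral over $G'$ becomes an expectation under $f_U$.

Let $Y$ be an independent $k\times m$ standard Gaussian matrix. Then $\tilde G=G'+US^{-1/2}Y$ is standard Gaussian. Set $\tilde{\mathcal H}=\sum_i\tilde g_i\tilde g_i^T\otimes D_i+\mu I$.

The quadratic forms $\mathcal H$ and $\tilde{\mathcal H}$ agree on $\ker Y\otimes\mathbb R^k$. This subspace has codimension at most $k(2k+s)$ in either domain. Also, $\|\mathcal H\|\le N^C$ on $\mathcal G$, and $\tilde{\mathcal H}\succeq I/N$. Taking Schur complements with respect to the common subspace gives

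$$
\mathbf 1_{\mathcal G}\det\mathcal H\le e^{C\mathfrak d}\det\tilde{\mathcal H}.
$$

We bound $\mathbb E\det\tilde{\mathcal H}$ by Lemma A.3, using the matrix $Q$ of the construction.

**Step 2: cancellation.** The rounding and the equation $Q\hat SQ=mT^2$ give

$$
(\det T)^m(\det S)^{-m/2}\le e\,m^{-mk/2}(\det Q)^m .
$$

Lemmas A.2 and A.3 and Stirling's formula give

$$
\kappa\,(2\pi)^{-mk/2}\,m^{-mk/2}\,\mathsf M\le e^{C\mathfrak d}\,e^{-mk/2}.
$$

Thus $\mathbb P(\Xi\in E,\mathcal G)$ is at most $e^{C\mathfrak d}$ times

$$
\int_{|\theta|,|T|\le N^4}\int\mathbf 1_E(\Xi)\,\varphi(G_\parallel)\,
\exp\Big(\mu\operatorname{tr}Q-\frac{mk}2-\frac{|H_\parallel|^2}{2\sigma^2}\Big)
\prod_i\det(I+QD_i)\,dG_\parallel\,d\theta\,dT .
$$

Since $\operatorname{tr}(T\Lambda)=\operatorname{tr}Q$, we have

$$
\begin{aligned}
|\Xi|^2&=|G_\parallel|^2-2\mu\operatorname{tr}Q+2\operatorname{tr}(H_\parallel\Lambda)+|U\Lambda|^2\\
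&\le|G_\parallel|^2-2\mu\operatorname{tr}Q+|H_\parallel|^2/\sigma^2+\operatorname{tr}(\Lambda^TS\Lambda).
\end{aligned}
$$

The last trace is at most $mk$ by (11). The integrand is therefore at most

$$
\mathbf 1_E(\Xi)\,\varphi(\Xi)\prod_i\det(I+QD_i).
$$

Split the inner integral according to the value of $\hat S$, for which there are at most $N^{Ck^2}$ possibilities. Once $\theta,T,\hat S$ are fixed, so is $Q$. Equation (5) then reads

$$
\theta^Tz_i+T\xi_i=a_i+Q\nabla\tilde\ell_i(a_i).
\tag{12}
$$

By convexity, the map $G_\parallel\mapsto\Xi$ is injective. Its Jacobian is exactly $\prod_i\det(I+QD_i)$. Each piece of the inner integral is thus at most $\gamma(E)$. The range of $(\theta,T)$ has measure at most $(2N^4)^{k(k+s)}$, which proves (6).

**Step 3: parts (a) and (b).** Work on $\mathcal G$. Call a quantity *negligible* if it is at most $N^{c_0}\sigma^{1/4}$ in absolute value, for an absolute constant $c_0$. Taking $C_0$ large makes all such quantities smaller than $N^{-\beta}$.

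The perturbed objective differs from $F$ by at most $N^{O(1)}\sigma$ at $W$ and $\hat W$. By strong convexity, $|W-\hat W|\le N^{O(1)}\sqrt\sigma$. The inequality $\|M_1^{1/2}-M_2^{1/2}\|\le\|M_1-M_2\|^{1/2}$ then shows that $|T-\hat T|$ is negligible.

By (12), $a_i$ is the proximal point for $\tilde\ell_i$. Its squared distance from the proximal point for $\ell_i$ is at most $4\|Q\|h\sqrt k\le N^{O(1)}\sigma$. This proves the formula for the fitted values.

The matrix $\Delta$ is feasible in the definition of $\Phi_\Xi$, and $\Xi-\Delta=GV$. Hence $\Phi_\Xi(\theta,T)$ and $\Phi_\Xi(\hat\theta,\hat T)$ are at most $F^*$ up to negligible errors. This proves (b).

By (12) and the identity $m\operatorname{tr}(TQ^{-1}T)=\operatorname{tr}(Q\hat S)$, up to a negligible error,

$$
\psi_\Xi(\theta,T,Q)=F^*-\frac1{2n}\operatorname{tr}\big(Q(\hat S-U^TU)\big).
$$

The trace is negligible because $\|\hat S-U^TU\|\le2\sigma^2$. Together with (4), this completes (a).

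**Step 4: part (c).** By (11), $O_0=\hat S^{1/2}\Lambda/\sqrt m$ is orthogonal, and $U^T\Delta=\sqrt m\,\hat S^{1/2}O_0$ up to a negligible error. Choose an orthogonal $O$ with

$$
\operatorname{tr}(O_0OT'\hat S^{1/2})=\|T'\hat S^{1/2}\|_* .
$$

Put $T''=OT'$, and let $Q'\succ0$ solve $Q'\hat SQ'=m(T'^TT'+\sigma^2I)$. Then $\|Q'\|\le N^C$. Squaring $\hat S^{1/2}Q'\hat S^{1/2}$ shows that, up to negligible errors,

$$
\operatorname{tr}(Q'\hat S)=\sqrt m\,\|T'\hat S^{1/2}\|_*=\langle U,\Delta T''\rangle .
\tag{13}
$$

We also have

$$
\operatorname{tr}(Q'U^TU)\le\operatorname{tr}(Q'\hat S),
\qquad
m\operatorname{tr}(T''Q'^{-1}T''^T)\le\operatorname{tr}(Q'\hat S).
\tag{14}
$$

Bounding $\tilde\ell_i$ below by its tangent at $a_i$ gives

$$
M_i^{Q'}(w)\ge\tilde\ell_i(a_i)+\langle u_i,w-a_i\rangle-\tfrac12u_i^TQ'u_i-h\sqrt k .
$$

Apply this with $w_i=\theta'^Tz_i+T''^T\xi_i$ and sum over $i$. The matrix with rows $w_i-a_i$ is

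$$
Z(\theta'-\theta)+G_\parallel(T''-T)+\Delta T'' .
$$

By (10), its inner product with $U$ is, up to a negligible error,

$$
-\mu\langle\theta,\theta'-\theta\rangle-\mu\langle T,T''-T\rangle+\langle U,\Delta T''\rangle .
$$

By (13) and (14), the last term covers both negative trace terms. Adding the ridge penalty and completing the square gives, up to a negligible error,

$$
\psi_\Xi(\theta',T'',Q')\ge\tilde F(W)+\frac\lambda2\big(|\theta'-\theta|^2+|T''-T|^2\big).
$$

Step 3 now yields (c). ∎

### A.4 Proof of Theorem 3.5

The function $\Psi$ is lower semicontinuous. Using $M_i^{qI}\ge\ell_i-q/2$ and optimizing over $q$, we get

$$
\Psi(\theta,T)-\Psi(0,0)\ge\frac\lambda2(|\theta|^2+|T|^2)-N|\theta|-(1+\sqrt N)|T| .
$$

Hence $\Psi$ has minimizers, and they lie in $\mathfrak B$.

Consider the two families

$$
\Phi_\Xi(\theta,T)\qquad\text{and}\qquad\frac1n\sum_iM_i^Q(\theta^Tz_i+T^T\xi_i),
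$$

for $(\theta,T)\in\mathfrak B$ and $0\prec Q\preceq N^CI$. Each member is $\|T\|/\sqrt n$-Lipschitz in $\Xi$. Each is also $N^C(1+|\Xi|)$-Lipschitz in its parameters. For $Q$, this follows from the dual formula

$$
M_i^Q(w)=\max_{|u|\le1}\big\{\langle u,w\rangle-\ell_i^*(u)-\tfrac12u^TQu\big\}.
$$

A net of sufficiently small inverse-polynomial mesh has $e^{O(\mathfrak d)}$ points. Apply Gaussian concentration on this net, with a constant large enough to absorb the factor in (6), and use Theorem 3.4 with exponent $\beta+1$. With the stated probability, every member of both families is within $C\|T\|\sqrt{\mathfrak d/n}+N^{-\beta}/2$ of its Gaussian mean.

By (4), $\Psi\le\mathbb E_\gamma\Phi_\Xi$. Part (b) therefore gives

$$
\Psi^*\le\Psi(\hat\theta,\hat T)\le F^*+\varepsilon .
$$

Part (c), applied at $(\theta^*,T^*)$, and the rotational invariance of $\gamma$ give

$$
F^*+\frac\lambda2\Big(|\hat\theta-\theta^*|^2+\min_O|\hat T-OT^*|^2\Big)\le\Psi^*+\varepsilon .
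$$

These two inequalities imply both claims. ∎

### A.5 Proof of Corollary 4.1 and Theorem 4.2

*Proof of Corollary 4.1.* We have $-\hat u_i\in\partial\rho(\hat r_i)$, so (3) gives

$$
\hat r_i=\operatorname{prox}_{q\rho}(y_i-\hat\theta^Tz_i-t\xi_i).
$$

The proximal map is nondecreasing. Thus $\hat r_i\in J$ exactly when $(z_i,y_i,\xi_i)$ lies in a certain slab of $\mathbb R^{s+2}$. Slabs have VC dimension $O(s+1)$.

We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For $n$ i.i.d. points and a class of VC dimension $v$, with probability at least $1-\delta$, every set in the class of probability $P$ contains $nP\pm C(\sqrt{nPx}+x)$ points, where $x=v\log n+\log(1/\delta)$. Apply this with Gaussian $\xi_i$ and $\delta=cn^{-\beta-1}$, and transfer the event by Theorem 3.3.

It remains to check Assumption 3.1 for the check loss. Put $d=p+s$. Almost surely, any $d$ rows of $X$ are linearly independent and no $d+1$ observations can be interpolated. The dual solution is therefore unique and nonzero.

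If the primal solution were not unique, the loss would be constant along an edge determined by $d-1$ observations. The direction $e$ of this edge almost surely has a nonzero Gaussian component. The remaining rows would satisfy $\sum_ic_ix_i^Te=0$ with $c_i\in\{\tau,\tau-1\}$, which is a finite union of null events. Finally, the solution interpolates $d>s$ observations, so $\hat v\ne0$ almost surely. ∎

*Proof of Theorem 4.2.* Put $k=K-1$, and let $v_1,\dots,v_K\in\mathbb R^k$ be the unit vertices of a centered regular simplex. Define

$$
\mathcal C_y=\{a:\langle a,v_y-v_j\rangle\ge0\text{ for all }j\}.
$$

The sample is separable exactly when some $B$ places every $B^Tg_i$ in the interior of $\mathcal C_{y_i}$.

Let $u(\xi,y)$ be the projection of $\xi$ onto the polar cone of $\mathcal C_y$. Then $\xi-u\in\mathcal C_y$ and $\langle u,\xi\rangle=|u|^2$. For Gaussian $\xi$ we have $\mathbb E|u|^2=d_K$, with $1/2\le d_K\le\min\{k,C\log K\}$. Only scalar matrices commute with the symmetries of the simplex. For uniform $y$, it follows that

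$$
\mathbb E\,uu^T=\mathbb E\,u\xi^T=(d_K/k)\,I .
$$

By monotonicity, we may take $n=\lfloor(1-\eta)n^*\rfloor$ or $n=\lceil(1+\eta)n^*\rceil$. Put $\nu=nd_K/k\le2p$, and note that $n+1\le p^2$. We use Theorem 3.4 with $s=0$, $N=p^6$ and $\beta=12$.

**Step 1: a typical event.** Let $U_O$ have rows $u(O^T\xi_i,y_i)$. We claim that, with probability at least $1-2p^{-13}$, the event $\mathcal G$ holds and

$$
\sup_O\|U_O^TU_O-\nu I\|\le\frac{\eta p}{10},
\qquad
\|U_I^T\Xi-\nu I\|\le\frac{\eta p}{10}.
\tag{15}
$$

First let $\Xi$ be Gaussian. For unit vectors $x,x'$, put $Y_1=\langle u,x\rangle$, and let $Y_2$ be either $\langle u,x'\rangle$ or $\langle\xi,x'\rangle$. Given $y$, both are 1-Lipschitz in $\xi$, with means at most $\sqrt{d_K}$ in absolute value. Also, $\mathbb EY_1^2=d_K/k$. Splitting at $\max(|Y_1|,|Y_2|)=C\sqrt{\log p}$ and using Gaussian tails gives

$$
\mathbb E|Y_1Y_2|^j\le j!\,(C\log p)^{j-1}\,d_K/k\qquad(j\ge2).
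$$

By Bernstein's inequality, a sum of $n$ copies deviates from its mean by more than $C(\sqrt{\nu b\log p}+b\log p)$ with probability at most $2e^{-b}$.

Take $b=C'K^2\log p$ with $C'$ large. This absorbs both the factor in (6) and a union bound over a net of $(O,x,x')$ with $p^{O(K^2)}$ points. The net suffices because $|\Xi|\le2N^2$ on $\mathcal G$. The deviation is at most $\eta p/10$ once the constant in $\eta$ is large, which proves the claim.

**Step 2: below the threshold.** Use $\ell_i(a)=\operatorname{dist}(a,v_{y_i}+\mathcal C_{y_i})$ and $\lambda=p^{-6}$. For any orthogonal $O$, define $\Delta$ by

$$
O^T\delta_i=u(O^T\xi_i,y_i)-v_{y_i}/\sqrt n .
$$

By (15), $\|\Delta\|\le\sqrt{(1-0.9\eta)p}+1\le\sqrt m$. All losses vanish at the points $\sqrt n\,O^T(\xi_i-\delta_i)$. Thus $\Phi_\Xi(\sqrt n\,O)\le\lambda nk/2$ for every $O$.

Part (c) and (4) now give $nF^*<1/2$. Each $\hat B^Tg_i$ is therefore within distance $1/2$ of $v_{y_i}+\mathcal C_{y_i}$. That set is at distance at least $1/\sqrt2$ from the boundary of $\mathcal C_{y_i}$, so $\hat B$ separates the sample.

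**Step 3: above the threshold.** Use $\ell_i(a)=\operatorname{dist}(a,\mathcal C_{y_i})$ and $\lambda=1$. Add an independent observation $g_0$ with loss $\ell_0(a)=N^{-5}a_J$, where the coordinate $J$ is uniform on $\{1,\dots,k\}$. We apply (15) to rows $1,\dots,n$.

For any feasible $\Delta$, put $a_i=\hat T(\xi_i-\delta_i)$ and $u_i=u(\xi_i,y_i)$. Since $u_i$ lies in the polar cone, $\langle u_i,a_i\rangle\le|u_i|\,\ell_i(a_i)\le2N^2\ell_i(a_i)$. Using $\hat T\succeq0$ and $\nu\ge(1+\eta)p$, we obtain

$$
2N^2\sum_{i=1}^n\ell_i(a_i)\ge\Big(\nu-\frac{\eta p}{10}-\sqrt{m\big(\nu+\tfrac{\eta p}{10}\big)}\Big)\operatorname{tr}\hat T\ge\operatorname{tr}\hat T .
$$

Also, $|\ell_0(a_0)|\le3N^{-3}\operatorname{tr}\hat T$. Hence $\Phi_\Xi(\hat T)\ge0$. Part (b) gives $F^*\ge-N^{-12}$ with probability at least $1-2p^{-13}$.

Now suppose the original sample is separable. Choose a separator $B_0$ with $|B_0|=1$ as a function of that sample. With conditional probability at least $1/(7k)$, the coordinate $J$ selects its longest column and $(B_0^Tg_0)_J\le-1/\sqrt k$. Optimizing over positive multiples of $B_0$ then gives

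$$
F^*\le-\frac{N^{-10}}{2(n+1)^2k}<-N^{-12}.
$$

The probability of separability is therefore at most $14k\,p^{-13}\le p^{-10}$. ∎

## Appendix B. Comparison to Earlier Results

| Approach | Non-smooth losses | Outputs | Conclusion |
|---|---|---|---|
| CGMT and its finite-sample refinements | Yes | One | Optimal values and Lipschitz statistics |
| Message passing (Loureiro et al., 2021) | Yes | Fixed | Limits of empirical averages |
| Kac–Rice (Asgari et al., 2025) | No | Fixed | Probabilities of sets of empirical laws, up to $e^{o(n)}$ |
| Theorem 3.3 | Yes | One | All events, with factor $C\sqrt p$ |
| Theorem 3.4 | Yes | Growing | All events for $\Xi$, with factor $e^{Ck(k+s)\log N}$ |

The first three approaches allow more general penalties than the ridge penalty treated here.
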